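\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\rmB}{\mathrm{B}}
\newcommand{\rmS}{\mathrm{S}}
\newcommand{\expost}{\textit{ex post}}
\newcommand{\exante}{\textit{ex ante}}
\newcommand{\interim}{\textit{interim}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{An Exact Test for the Impossibility of Efficient Trade\\
in Four Classes of Trading Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which trading networks admit a mechanism that is dominant-strategy incentive compatible, efficient, \expost{} weakly budget balanced, and \expost{} individually rational. Osogami, Wasserkrug, and Shamash gave a sufficient condition for impossibility with one trade and two players. We give a necessary and sufficient condition with any number of players, whose marginal values range over arbitrary sets of reals. We assume that trades are grouped into chains and that each valuation is concave in the number of chains served. We also assume that type spaces are regular, which means that they contain the one-unit types and a type that never trades. The four properties are then achievable if and only if every chain, taken alone, can be run efficiently at posted prices, provided that the network has unit capacities, is two-sided, is series-parallel, or has costless transport. If one player belongs to all chains and every player may trade two units, this test is exact for all regular type spaces precisely when the network is series-parallel. Without the types that never trade, deciding achievability is coNP-hard.
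\end{abstract}

\section{Introduction}

In a trading network, a good often passes through several bilateral contracts before it creates any value \citep{hatfield2013stability}. A supplier, a carrier, and a retailer may all be needed for one delivery, and each may have other partners competing for its capacity. An Independent Party (IP) that coordinates these firms has to learn their costs and values from the firms themselves.

Four properties are usually sought in this situation: dominant-strategy incentive compatibility (DSIC), Efficiency, weak budget balance (WBB), and individual rationality (IR). \citet[Theorem~2]{OWS22} prove that they cannot all hold \expost{} for a single trade between two players, if the trade is unprofitable at some profile and every type can trade profitably with some type of the partner. Their theorem covers discrete types, which the theorem of \citet{MS83} does not. It gives only a sufficient condition, however, and it does not treat networks with more than one trade.

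Our aim is to determine exactly when the impossibility holds in networks of any size, still with no assumption on the shape of the sets of values. We call a group of players that can jointly complete one unit of business a chain, and we consider players whose valuations are concave in the number of chains they serve. Our test inspects each chain separately and asks whether it could be run efficiently at fixed prices that sum to zero.

It is not clear that passing this test should be enough. When chains compete for capacity, fixed prices no longer select the efficient allocation. Moreover, the information rent on one unit of a multi-unit player can exceed the surplus of every chain that the player actually serves. Whether these rents can be financed turns out to depend on the structure of the network.

\paragraph{Contributions}
First, we show that the test is necessary and sufficient for the four properties in networks with unit capacities, in two-sided networks, in series-parallel networks, and in networks with costless transport (Theorem~\ref{thm:main}). This requires regular type spaces, which contain one-unit types and let players drop out. The impossibility theorem of \citet{OWS22} is a special case. Under regularity, a failed test also rules out Bayesian mechanisms for some independent prior.
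Second, for the four classes and without regularity, we construct a DSIC, Efficient, and \expost{} IR mechanism whose deficit never exceeds the sum of the stand-alone deficits of the chains that it executes (Theorem~\ref{thm:mechanism}).
Third, among networks in which one player belongs to all chains and every player may trade two units, we show that the test is exact for all regular type spaces only in the series-parallel ones (Theorem~\ref{thm:sp}).
Fourth, we show that achievability is coNP-hard to decide as soon as two players are unable to drop out (Theorem~\ref{thm:hard}).

\paragraph{Related Work}
Efficient trade with discrete values has been studied under Bayesian incentives by \citet{Matsuo89}, \citet{KM09}, and \citet{OS09}, where the answer depends on the prior. For dominant strategies and finite type spaces, \citet{KOM24} compute the cheapest payments for a given efficient rule by shortest paths. Their method applies to general valuations. To decide WBB with it, one must examine every profile and, when there are ties, every efficient rule. In our setting, Theorem~\ref{thm:main} replaces this with one explicit inequality per chain.

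For connected type spaces, payoff equivalence reduces the question to the deficit of a Groves mechanism. This is the route of \citet{SW16} and of \citet{DLMW19}, who also use types that never trade. \citet{LHB26} take the same route to minimize the worst deficit under \interim{} IR. The closest work is that of \citet{Yenmez26}, who treats buyer--seller networks in which each player trades at most once and partner-specific values range over intervals. He expresses the least subsidy as a maximum over matchings, and he shows that it is zero if each trade has at most one informed partner.\footnote{That paper also announces a supplement on computation, common values across partners, production, and public projects, which we have not consulted.} We allow several units, chains of any length, and value sets on which payoff equivalence fails, and our condition is both local and exact. The two models are not nested, because our players have no private preference between partners. Example~\ref{ex:partner} shows that our test needs this restriction.

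Several of our tools are known. Charging the lowest winning value in a discrete set appears in \citet{KM09} and \citet{KOM24}. Our impossibility argument extends that of \citet{OWS22}, and varying the prior to connect Bayesian and \expost{} constraints follows the idea of \citet{BM05}. The optimality of greedy flows in series-parallel graphs is due to \citet{BBT85}. Theorem~\ref{thm:sp} resembles the characterization of Braess's paradox by \citet{Milchtaich06}, and its proof uses a theorem of \citet{Gurvich77}.

\section{Trading Networks}
\label{sec:model}

\subsection{Chains and Types}

A network consists of a finite set $\calN$ of players, an integer capacity $m_i\ge1$ for each player, and a family $\calP$ of nonempty subsets of $\calN$ called \emph{chains}. Every player belongs to some chain, and no chain contains another. A chain need not be a path: it may consist of an assembler and all of its suppliers. An \emph{allocation} $x\in\Z_{\ge0}^{\calP}$ executes $x_P$ copies of each chain $P$, and gives player $i$ the quantity $q_i(x)=\sum_{P\ni i}x_P$.

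A \emph{type} of player $i$ is a list of real marginal values $v_{i,1}\ge\dots\ge v_{i,n}$ with $0\le n\le m_i$. Costs are negative values. Both the entries and the length are private. We set $v_{i,k}=-\infty$ for $k>n$ and
\begin{align}
  v_i(x)=\sum_{k=1}^{q_i(x)}v_{i,k}.
\end{align}
An allocation is \emph{feasible} at a profile $v$ if its welfare $\sum_i v_i(x)$ is finite, and \emph{efficient} if it maximizes welfare. To obtain a trading network in the sense of \citet{hatfield2013stability}, connect the members of each copy of a chain by bilateral trades, and let each member require all or none of its trades in that copy.

Each player has a nonempty type space $\calV_i$, and $\calV=\times_i\calV_i$. Let $\Theta_i\subseteq\R$ be the set of numbers that occur as entries of types in $\calV_i$. These sets need not be finite, connected, closed, or bounded. The single trade of \citet{OWS22} is the case $\calN=\{\rmS,\rmB\}$ and $\calP=\{\calN\}$, with all types of length one.

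Our positive results concern the following classes of networks:
\begin{itemize}
\item[(A)] \emph{Unit capacities.} We have $m_i=1$ for all $i$, and $\calP$ is arbitrary.
\item[(B)] \emph{Two-sided.} The players are divided into sellers, buyers, and carriers. Each chain has one seller, one buyer, and any number of carriers, and each carrier belongs to only one chain.
\item[(C)] \emph{Series-parallel.} The family $\calP$ is built from families $\{\{i\}\}$ by repeatedly combining two families $\calP',\calP''$ on disjoint sets of players, either in parallel, giving $\calP'\cup\calP''$, or in series, giving $\{P'\cup P'':P'\in\calP',P''\in\calP''\}$.
\item[(D)] \emph{Costless transport.} Sellers and buyers are placed at the vertices (locations) of a directed multigraph, whose arcs are the carriers. The chains are the sets formed by a seller, a buyer, and a simple directed path, possibly empty, from the seller's location to the buyer's. All entries of a carrier's type are zero, so only its length is private.
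\end{itemize}
Capacities are arbitrary in (B)--(D). We call every player \emph{ordinary} except the carriers in class (D).

\subsection{Mechanisms and Their Properties}

A mechanism $(\phi,\tau)$ maps each declared profile $v\in\calV$ to an allocation $\phi(v)$ and to payments $\tau_i(v)\in\R$ from the players to IP. Payments between players add no generality \citep[Theorem~1]{OWS22}. The mechanism is Efficient if $\phi(v)$ is always efficient at $v$. The other three properties require, for all $v$, $i$, and $w\in\calV_i$,
\begin{align}
  v_i(\phi(v))-\tau_i(v)&\ge v_i(\phi(w,v_{-i}))-\tau_i(w,v_{-i}) &&\text{(DSIC)},\\
  v_i(\phi(v))-\tau_i(v)&\ge0 &&\text{(\expost{} IR)},\\
  \textstyle\sum_{j}\tau_j(v)&\ge0 &&\text{(\expost{} WBB)}.
\end{align}
The \emph{deficit} at $v$ is $-\sum_j\tau_j(v)$. Given an independent prior with finite support, Bayesian Nash incentive compatibility (BNIC) and \interim{} IR require the first two inequalities in expectation over $v_{-i}$, for types in the support. Likewise, \exante{} WBB requires the third in expectation over $v$.

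\section{Impossibility}
\label{sec:impossibility}

If a chain operates alone, a member can never be charged more than the lowest value with which it would still trade. We measure how far the sum of these charges can fall below zero. Formally,

\begin{definition}
\label{def:gap}
A vector $\theta\in\times_{i\in P}\Theta_i$ is \emph{profitable} for the chain $P$ if $\sum_{i\in P}\theta_i>0$. If $P$ has a profitable vector, its \emph{stand-alone deficit} is
\begin{align}
  \delta(P)=-\sum_{i\in P}\ell_i(P)\in\R\cup\{+\infty\},
  \quad\text{where}\quad
  \ell_i(P)=\inf\{\theta_i:\theta\text{ is profitable for }P\}.
\end{align}
Otherwise $\delta(P)=-\infty$. The chain \emph{passes the test} if $\delta(P)\le0$.
\end{definition}

Equivalently, $P$ passes if there are prices $(p_i)_{i\in P}$ summing to zero such that $\theta\ge p$ for every profitable $\theta$. This says that it is efficient to execute $P$ exactly when all members accept their posted prices. For finite sets, $\ell_i(P)$ is the least element of $\Theta_i$ above $-\sum_{j\in P\setminus\{i\}}\max\Theta_j$. A chain of one seller and one buyer fails exactly when there are costs $c',c$ and values $b,b'$ with $c'<b<c<b'$.

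A failing chain might be financed by surplus from elsewhere in the network. The following assumption says that IP cannot count on such surplus.

\begin{definition}
\label{def:regular}
A type of player $i$ is \emph{idle} if $q_i(x)=0$ for every efficient $x$ at every profile in $\calV$ where $i$ has this type. We call $\calV$ \emph{regular} if each $\calV_i$ contains the one-unit type $(\theta)$ for every $\theta\in\Theta_i$ and, unless $i$ belongs to all chains, an idle type.
\end{definition}

For instance, the empty list is idle. Our main result is the following.

\begin{theorem}
\label{thm:main}
For a network in any of the classes (A)--(D) with regular $\calV$, the following are equivalent:
\begin{itemize}
\item[i)] some mechanism satisfies DSIC, Efficiency, \expost{} WBB, and \expost{} IR;
\item[ii)] for every independent prior with finite support, some mechanism satisfies BNIC, Efficiency, \exante{} WBB, and \interim{} IR;
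\item[iii)] every chain passes the test.
\end{itemize}
The implications i)$\Rightarrow$ii)$\Rightarrow$iii) hold for every network with regular $\calV$. The implication iii)$\Rightarrow$i) holds in (A)--(D) without regularity.
\end{theorem}

\begin{proof}
Taking expectations gives i)$\Rightarrow$ii), and iii)$\Rightarrow$i) follows from Theorem~\ref{thm:mechanism} below. We show that ii) fails if $\delta(P)>0$ for some $P$.

For each $i\in P$, choose a profitable vector $\theta^{(i)}$ so that the numbers $L_i=\theta^{(i)}_i$ have a negative sum. Let $H_j=\max_{i\in P}\theta^{(i)}_j$. Then $H$ and all the vectors $(L_i,H_{-i})$ are profitable. Let $v^\star$ be a profile in which each $i\in P$ has the type $(H_i)$ and all other players have idle types. No other chain is contained in $P$. Hence the only efficient allocation at $v^\star$ is one copy of $P$, and this remains true when a single $i\in P$ changes its type to $(L_i)$.

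Fix finite subsets of the type spaces that contain the types just mentioned. Take any independent prior with these supports that gives each $v^\star_j$ probability at least $1-\eta$. Consider an Efficient mechanism with BNIC and \interim{} IR, and let $T_j(w)$ be the expected payment of player $j$ when it declares $w$. Below, the constants in $O(\eta)$ depend only on the network and the supports.

By \interim{} IR, all $T_j(w)$ are bounded above by such a constant. For $j\notin P$, it also gives $T_j(v_j^\star)\le O(\eta)$, since $j$ does not trade at $v^\star$. For $i\in P$, let $X^H$ and $X^L$ be the probabilities that $i$ receives one unit when it declares $(H_i)$ and $(L_i)$. Both are $1-O(\eta)$. By BNIC and then \interim{} IR,
\begin{align}
  H_iX^H-T_i((H_i))\ \ge\ H_iX^L-T_i((L_i))\ \ge\ (H_i-L_i)X^L,
\end{align}
so $T_i((H_i))\le L_i+O(\eta)$. The expected revenue of IP is therefore at most $\sum_{i\in P}L_i+O(\eta)$. This is negative for small $\eta$, so \exante{} WBB fails.
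\end{proof}

To recover the theorem of \citet{OWS22}, note that $\calV$ is automatically regular for a single trade. Their assumption that every type can trade profitably gives $\ell_i=\inf\Theta_i$. Their assumption that some profile has negative surplus then gives $\delta>0$. Those authors point out that their theorem does not extend to BNIC as it stands. The proof above gives this extension for suitable priors, which can have full support when $\calV$ is finite. It cannot hold for all priors \citep{Matsuo89}.

\begin{example}
A seller with marginal costs in $\{1,2,9\}$ supplies two buyers, whose marginal values lie in $\{0,3,8\}$ and $\{0,5\}$. All lists with these entries are possible. The two chains have stand-alone deficits $-1$ and $-3$, so the four properties are achievable whatever the capacities, although the ranges of costs and values overlap. If the cost $4$ is also possible, the first deficit becomes $1$, and they are no longer achievable.
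\end{example}

\section{Constructing Mechanisms}
\label{sec:construct}

We now show that, in the four classes, the interaction between chains creates no additional deficit. We first bound the cost that each unit of a player imposes on the others, and then turn this bound into payments.

\subsection{Opportunity Costs}

Fix a profile $v$. For $0\le k\le m_i$, let
\begin{align}
  G_i(k)=\max\Big\{\sum_{j\ne i}v_j(x):q_i(x)=k\Big\}.
\end{align}
The \emph{opportunity cost} of the $k$-th unit is $t_{i,k}=G_i(k-1)-G_i(k)$, with $t_{i,k}=+\infty$ if $G_i(k)=-\infty$. It depends only on $v_{-i}$. For $P\ni i$, let $a_i(P)=-\sum_{j\in P\setminus\{i\}}v_{j,1}$. Deleting a copy of $P$ lowers the value of each other member $j$ by at most $v_{j,1}$. Hence $G_i(k-1)$ is finite whenever $G_i(k)$ is, and
\begin{align}
  t_{i,k}\ge a_i(P)\quad\text{if $P\ni i$ is executed in an allocation attaining a finite }G_i(k).
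  \label{eq:drop}
\end{align}
The chains in \eqref{eq:drop} depend on $i$ and $k$, and they need not be executed in any efficient allocation. The main step is to find one efficient allocation whose own chains serve for all players and all units at once. Formally,

\begin{lemma}
\label{lem:structure}
Consider a network in one of the classes (A)--(D) and any profile of types $v$, not necessarily in $\calV$. There is an efficient allocation $x$ such that, for every ordinary player $i$,
\begin{itemize}
\item[a)] $t_{i,1}\le t_{i,2}\le\dots\le t_{i,m_i}$, and
\item[b)] for each $1\le k\le q_i(x)$, at least $k$ of the copies in $x$ are of chains $P\ni i$ with $a_i(P)\le t_{i,k}$.
\end{itemize}
\end{lemma}

\begin{proof}
Every efficient $x$ attains $G_i(q_i(x))$. In class (A), a) is vacuous and b) follows from \eqref{eq:drop}.

\emph{Circulations.} In the other classes, we represent allocations by nonnegative integer circulations in a digraph where each player is an arc. Auxiliary arcs have value zero at every flow.

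In (B), take a vertex $o$ and a vertex for each seller and each buyer. A seller is an arc from $o$ to its vertex, and a buyer is an arc from its vertex to $o$. The carriers of a chain form a path from its seller's vertex to its buyer's, which is one auxiliary arc if there are no carriers. In (C), the construction of $\calP$ gives an acyclic two-terminal digraph whose source--sink paths are the chains, and we add an auxiliary arc from the sink to the source. In (D), add a vertex $o$ to the given multigraph. A seller is an arc from $o$ to its location, and a buyer is an arc from its location to $o$.

Every circulation decomposes into chains and, in (D), cycles of carriers. Deleting such cycles from a circulation of finite value changes no value and no ordinary player's quantity. Thus efficiency, and $G_i$ for ordinary $i$, may be evaluated over circulations.

Let $f(y)$ be the total value of a circulation $y$ to the players other than $i$. Suppose that $f(y)$ and $f(z)$ are finite and that $y$ has more flow than $z$ on arc $i$. Flow decomposition of $y-z$ gives a simple cycle $R$ that traverses $i$ forward, traverses arcs forward only where $y>z$, and traverses them backward only where $y<z$. We identify $R$ with its signed incidence vector. Both $y-R$ and $z+R$ lie between $y$ and $z$ on every arc, so concavity gives
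\begin{align}
  f(y-R)+f(z+R)\ge f(y)+f(z).
  \label{eq:exchange}
\end{align}
If $y$ and $z$ attain finite $G_i(k+1)$ and $G_i(k-1)$, this yields $2G_i(k)\ge G_i(k+1)+G_i(k-1)$, which proves a). We prove b) for each class in turn.

\emph{Class (B).} Let $x$ be any efficient allocation. A carrier belongs to only one chain, so b) for carriers follows from \eqref{eq:drop}. Let $i$ be a buyer or a seller. By \eqref{eq:drop}, it suffices to find, for each $k\le q_i(x)$, an allocation $y$ that attains $G_i(k)$ and has $y_P\le x_P$ for all $P\ni i$. For $k=q_i(x)$, take $y=x$. Given such a $y$ for $k$, let $z$ attain $G_i(k-1)$, and take $R$ as above. Since $f(z+R)\le G_i(k)=f(y)$, inequality \eqref{eq:exchange} shows that $y-R$ attains $G_i(k-1)$. The simple cycle $R$ uses exactly two arcs at the vertex of $i$. One is arc $i$. The other lies on the path of a chain containing $i$, and it is traversed forward. Hence $y-R$ has one copy fewer of that chain and as many copies as $y$ of every other chain containing $i$. This completes the induction.

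\emph{Class (C).} The \emph{gain} of a chain $P$ at an allocation $y$ is $\sum_{j\in P}v_{j,q_j(y)+1}$. A \emph{greedy run} starts from zero and repeatedly adds a chain of largest gain, with ties broken arbitrarily, until no gain is finite. Its gains are nonincreasing. We claim that no feasible allocation has more copies than a greedy run, and that its first $n$ copies maximize welfare among allocations with $n$ copies \citep[cf.][]{BBT85}.

This is clear for one player. In a series combination, the run projects to initial segments of greedy runs of the two parts, at least one of which is complete. Any allocation with $n$ copies projects to allocations with $n$ copies in each part, so the claim follows by induction. In a parallel combination, the run merges greedy runs of the two parts, and its first $n$ gains are the $n$ largest gains of those runs. By induction, an allocation with $n'$ and $n-n'$ copies in the two parts has welfare at most the sum of the first $n'$ and the first $n-n'$ gains of the respective runs. The claim follows again.

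Consequently, the copies with positive gain in a greedy run form an efficient allocation. Fix a run, and let $x$ be this allocation. Given $i$ and $k\le q_i(x)$, truncate $v_i$ to its first $k$ entries. The run is unaffected up to and including the $k$-th copy that contains $i$. Continue from there greedily for the truncated profile, and let $y$ consist of the copies with positive gain. Then $y$ is efficient for the truncated profile and $q_i(y)=k$, so $y$ attains $G_i(k)$. Its $k$ copies containing $i$ belong to $x$, and \eqref{eq:drop} gives b).

\emph{Class (D).} Let $x$ be any efficient allocation. Reversing all arcs exchanges buyers and sellers, so we may assume that $i$ is a buyer. We write $x_j$ for the flow on arc $j$. Sort the copies containing $i$ in nondecreasing order of $a_i$, and let $\alpha$ be the value at position $k$. We must show that $t_{i,k}\ge\alpha$.

Let $D$ consist of the copies at positions $k,\dots,q_i(x)$. Every seller in $D$ has all of its marginal values at most $-\alpha$. Let $z$ be $x$ with $D$ removed, let $y$ attain $G_i(k)$, and take $R$ as above. The cycle $R$ enters $o$ along arc $i$. It leaves $o$ along the arc of a player $u\ne i$, who is either a seller traversed forward or a buyer traversed backward. All its other arcs are carriers. Therefore
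\begin{align}
  t_{i,k}\ge f(y-R)-f(y)=c,
  \quad\text{where}\quad
  c=\begin{cases}-v_{u,y_u}&\text{if $u$ is a seller,}\\ v_{u,y_u+1}&\text{if $u$ is a buyer.}\end{cases}
\end{align}
Suppose that $c<\alpha$. Then $u$ is not a seller in $D$, so $x_u=z_u$. By concavity, moving $x_u$ one unit toward $y_u$ lowers the value of $u$ by at most $c$.

Follow $R$ from $o$ until it first reaches a location that lies on a copy in $D$. The location of $i$ is one such location. None of the arcs traversed so far is used by $D$. Thus $x=z$ on them, and one unit can be pushed along them in $x$. Now return to $o$ backward along the copy that was reached, ending with the arc of its seller. This raises that seller's value by at least $\alpha$. The result is a feasible circulation whose welfare exceeds that of $x$ by at least $\alpha-c>0$, a contradiction. Hence $t_{i,k}\ge c\ge\alpha$.
\end{proof}

\subsection{Threshold Payments}

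We charge for each unit the lowest marginal value at which the player could have obtained it. Ties need care, because Definition~\ref{def:gap} counts only strictly profitable vectors. We break them by lowering values slightly.

\begin{theorem}
\label{thm:mechanism}
For every network in the classes (A)--(D) and every $\calV$, there is a mechanism $(\phi,\tau)$ that satisfies DSIC, Efficiency, and \expost{} IR, executes only chains that have a profitable vector, and satisfies
\begin{align}
  -\sum_{i\in\calN}\tau_i(v)\ \le\sum_{P:\,\phi(v)_P>0}\phi(v)_P\,\delta(P),\qquad\forall v\in\calV.
  \label{eq:budget}
\end{align}
\end{theorem}

\begin{proof}
\emph{Allocation.} Let $v^\varepsilon$ be obtained from $v$ by subtracting $\varepsilon$ from every entry of every ordinary player. The feasible allocations form a finite set that does not depend on $\varepsilon$. So one allocation satisfies Lemma~\ref{lem:structure} at $v^{1/n}$ for infinitely many integers $n$, and we let $\phi(v)$ be such an allocation. The welfare of each feasible allocation is affine in $\varepsilon$. Hence $\phi(v)$ is efficient at $v^\varepsilon$ for all sufficiently small $\varepsilon\ge0$. In particular, Efficiency holds.

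\emph{Payments.} With $\inf\emptyset=+\infty$, define
\begin{align}
  r_{i,k}=\inf\{w_k: w\in\calV_i,\ q_i(\phi(w,v_{-i}))\ge k\},
  \qquad
  \tau_i(v)=\sum_{k=1}^{q_i(\phi(v))}r_{i,k}.
\end{align}
The thresholds $r_{i,k}$ depend only on $v_{-i}$. A carrier in class (D) always pays zero. Its value is zero if it is truthful and at most zero otherwise, so DSIC and IR hold for it.

Let $i$ be ordinary, and suppose that a type $w$ receives $q$ units in an efficient allocation. Then $q$ maximizes $\sum_{k\le q}w_k+G_i(q)$. Since $w_k$ is nonincreasing and $t_{i,k}$ is nondecreasing in $k$,
\begin{align}
  w_k\ge t_{i,k}\ \text{ for }k\le q,
  \qquad
  w_k\le t_{i,k}\ \text{ for }k>q.
  \label{eq:marginal}
\end{align}
The first part gives $r_{i,k}\ge t_{i,k}>-\infty$ for all $k$. For $q=q_i(\phi(v))$, we thus have $v_{i,k}\le r_{i,k}$ when $k>q$. By definition, $v_{i,k}\ge r_{i,k}$ when $k\le q$. So the payments are finite, and the utility $\sum_{k\le q'}(v_{i,k}-r_{i,k})$ from obtaining $q'$ units is largest at $q'=q$. This proves DSIC, and comparison with $q'=0$ proves IR.

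\emph{Budget.} Let $x=\phi(v)$, let $i$ be ordinary, and let $1\le k\le q_i(x)$. Take any $w\in\calV_i$ with $q_i(\phi(w,v_{-i}))\ge k$. Choose $\varepsilon>0$ such that $x$ satisfies Lemma~\ref{lem:structure} at $v^\varepsilon$ and $\phi(w,v_{-i})$ is efficient at $(w,v_{-i})^\varepsilon$. These two profiles have the same opportunity costs for $i$. By \eqref{eq:marginal} and part b) of the lemma, at least $k$ copies in $x$ are of chains $P\ni i$ with
\begin{align}
  w_k-\varepsilon\ \ge\ -\sum_{j\in P\setminus\{i\}}v^\varepsilon_{j,1}\ \ge\ -\sum_{j\in P\setminus\{i\}}v_{j,1}.
\end{align}
For each such $P$, the number $w_k$ is the $i$-th entry of a profitable vector, so $w_k\ge\ell_i(P)$. Taking the infimum over $w$, we see that $r_{i,k}$ is at least the $k$-th smallest of the numbers $\ell_i(P)$ over the copies containing $i$. Summing over $k$ gives
\begin{align}
  \tau_i(v)\ \ge\sum_{P\ni i:\,x_P>0}x_P\,\ell_i(P).
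  \label{eq:player}
\end{align}
Every chain has an ordinary member, so the case $w=v_i$, $k=q_i(x)$ shows that every executed chain has a profitable vector. For a carrier in class (D), both sides of \eqref{eq:player} are then zero. Summing \eqref{eq:player} over all players gives \eqref{eq:budget}.
\end{proof}

\section{Limits of the Test}
\label{sec:limits}

Theorem~\ref{thm:main} restricts the network, the type spaces, and the form of the valuations. We show that none of the three restrictions can simply be removed.

\subsection{Networks That Are Not Series-Parallel}

A \emph{transversal} of a family of sets is a set that meets all of them. We use the following characterization of read-once monotone Boolean functions \citep{Gurvich77,KLNSW93}. A nonempty finite family of nonempty finite sets, none containing another, is series-parallel if and only if each of its members meets each inclusion-minimal transversal in exactly one element.

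When this fails for the chains of some player, that player's second unit can force a rearrangement whose cost is not the cost of any of its chains. The test cannot detect a conflict at that cost. Formally,

\begin{theorem}
\label{thm:sp}
Let $m_i\ge2$ for all $i$. Suppose that, for some player $h$, the family $\calP_h=\{P\in\calP:h\in P\}$ is not series-parallel. Then there is a finite regular $\calV$ for which every chain passes the test but no mechanism satisfies the four properties \expost{}. In particular, if some player belongs to all chains, then i) and iii) of Theorem~\ref{thm:main} are equivalent for all regular $\calV$ if and only if $\calP$ is series-parallel.
\end{theorem}

\begin{proof}
The last statement follows from the first and Theorem~\ref{thm:main}. For the first, take $Z\in\calP_h$ and a minimal transversal $T$ of $\calP_h$ that share two distinct players $j_1,j_2$. Since $\{h\}$ is a transversal, $h\notin T$. By minimality, there are $P_1,P_2\in\calP_h$ with $P_1\cap T=\{j_1\}$ and $P_2\cap T=\{j_2\}$.

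\emph{A reference profile.} Choose costs $c_j>0$ for $j\ne h$ that are linearly independent over the rationals, and write $c(P)=\sum_{j\in P\setminus\{h\}}c_j$. Choose them so that $c(Z)<c_j$ for all $j\notin Z$. Let $v_j$ consist of $n_j$ entries equal to $-c_j$, where $n_j=0$ on $T\setminus Z$, $n_j=1$ on $T\cap Z$, and $n_j=2$ elsewhere. Write $t_k=t_{h,k}$.

Chains without $h$ only add cost, and every chain other than $Z$ has a member outside $Z$. Hence $Z$ is the unique cheapest chain in $\calP_h$, and $t_1=c(Z)$. The chains $P_1$ and $P_2$ can be executed together. On the other hand, $Z$ uses up all the capacity in $T$, so it cannot be executed together with any chain in $\calP_h$.

Let $q^\star$ be the quantity vector of an allocation attaining $G_h(2)$. It is unique by linear independence, and
\begin{align}
  \sum_{j\ne h}c_jq^\star_j=t_1+t_2.
  \label{eq:total}
\end{align}
This allocation consists of two copies of chains other than $Z$. Thus $t_2>t_1$, and $q^\star_u\ge1$ for some $u\notin Z$. Moreover, $c(P)\ne t_2$ for all $P\in\calP_h$. Otherwise, by \eqref{eq:total} and linear independence, $q^\star$ would be the quantity vector of $Z$ together with $P$.

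We can therefore choose $\varepsilon>0$ with two properties. First, $|c(P)-t_k|>10\varepsilon$ for $k=1,2$ and all $P\in\calP_h$ that contain $u$. Second, every feasible quantity vector other than $q^\star$ with $q_h=2$ costs more than $t_1+t_2+10\varepsilon$.

\emph{The type spaces.} Let $H=t_2+7\varepsilon$ and
\begin{align}
  \Theta_h=\{t_1+\varepsilon,\ t_2+\varepsilon,\ H\},
  \qquad
  \Theta_u=\{-c_u,\ -c_u-3\varepsilon\},
  \qquad
  \Theta_j=\{-c_j\}\ \text{ otherwise}.
\end{align}
Let each $\calV_j$ consist of all types of length at most two with entries in $\Theta_j$. This $\calV$ is regular. A chain without $h$ has no profitable vector. For a chain with $h$, profitability depends only on the value of $h$, by the first property of $\varepsilon$. So either the chain has no profitable vector, or $(\ell_i(P))_{i\in P}$ is itself profitable. Every chain thus passes the test.

\emph{The deficit.} Consider a mechanism with DSIC, Efficiency, and \expost{} IR, and let $v_h=(H,H)$. Against $v_{-h}$, the type $(t_1+\varepsilon)$ receives one unit and, by IR, pays at most $t_1+\varepsilon$. The type $(H,t_2+\varepsilon)$ receives two units. It could declare $(t_1+\varepsilon)$, so it pays at most $t_1+t_2+2\varepsilon$. The type $(H,H)$ also receives two units, and DSIC gives $\tau_h(v)\le t_1+t_2+2\varepsilon$.

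At $v$, every efficient allocation has quantity vector $q^\star$, whose welfare exceeds that of every other quantity vector by at least $7\varepsilon$. If $u$ lowers all of its entries by $3\varepsilon$, the welfare of $q^\star$ falls by at most $6\varepsilon$, and no welfare rises. Hence $u$ still receives $q^\star_u$ units, and DSIC and IR give $\tau_u(v)\le-(c_u+3\varepsilon)q^\star_u$. For every other player, IR gives $\tau_j(v)\le-c_jq_j^\star$. By \eqref{eq:total}, $\sum_j\tau_j(v)\le2\varepsilon-3\varepsilon q_u^\star<0$, which violates WBB.
\end{proof}

\subsection{Players without Idle Types}

For two-sided networks with finite regular type spaces, Theorem~\ref{thm:main} decides achievability in polynomial time. Unless $\mathrm{P}=\mathrm{NP}$, no such test exists once regularity is dropped. Formally,

\begin{theorem}
\label{thm:hard}
Deciding whether the four properties are achievable \expost{} is coNP-hard. This holds even for two-sided networks with unit capacities, no carriers, and $|\Theta_i|\le2$, in which all but two players have idle types.
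\end{theorem}

\begin{proof}
Take a graph on $\{1,\dots,n\}$ with independence number $\alpha$, and an integer $K\ge1$. Deciding whether $\alpha\le K$ is coNP-hard \citep{Karp72}. Let $M=n+7$. For each vertex $k$, create a seller $\rmS_k$ with costs $\{Mk,Mk+2\}$ and a buyer $\rmB_k$ with values $\{Mk+1,Mk+3\}$. Each has its two one-unit types and the empty type. Each vertex $k$ gives a chain $\{\rmS_k,\rmB_k\}$, with $\delta=1$. Each edge $\{j,k\}$ with $j<k$ gives a chain $\{\rmS_j,\rmB_k\}$, with $\delta\le1-M$. Add a separate chain consisting of a seller whose only type is $(0)$ and a buyer whose only type is $(K)$. It has $\delta=-K$ and is executed in every efficient allocation.

Suppose that $\alpha\le K$, and use the mechanism of Theorem~\ref{thm:mechanism}. If it executes an edge chain, the deficit is at most $n+(1-M)-K<0$. Otherwise, the executed vertex chains form an independent set. Indeed, two adjacent ones yield surplus at most $6$, while the edge chain between them would yield at least $M-1>6$. The deficit is then at most $\alpha-K\le0$.

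Suppose that $\alpha>K$. Give the players of a maximum independent set their lowest costs and highest values, and give the players of all other vertices the empty type. Each player of the independent set trades, and would still trade if it alone declared its other value. By DSIC and IR, each such $\rmB_k$ pays at most $Mk+1$ and each such $\rmS_k$ receives at least $Mk+2$. By IR, all remaining players together pay at most $K$. So every mechanism with DSIC, Efficiency, and IR has a deficit of at least $\alpha-K>0$.
\end{proof}

\subsection{Partner-Specific Values}

In class (B), private information about a particular link may be held by a carrier. If a buyer instead holds such information about several links, the test can fail with only three players.

\begin{example}
\label{ex:partner}
A buyer wants one unit. Its type is a pair $(b,b')\in\{-1,6,10\}\times\{1,4\}$ of values for the goods of two sellers $\rmS$ and $\rmS'$. The cost of $\rmS$ is $0$ or $5$, and that of $\rmS'$ is $0$. Each link alone can be run efficiently, at the prices $5$ and $0$ respectively.

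Assume DSIC, Efficiency, and \expost{} IR, and let the cost of $\rmS$ be $0$. The type $(-1,1)$ buys from $\rmS'$ and pays at most $1$. The type $(6,4)$ can imitate it and obtain utility at least $3$, so it pays at most $3$ for the good of $\rmS$. The type $(10,4)$ receives the same good and thus also pays at most $3$. Against $(10,4)$, however, $\rmS$ trades at both of its costs and must receive at least $5$. The deficit is at least $2$.
\end{example}

\section{Conclusion}

For concave valuations and regular type spaces, we have characterized when DSIC, Efficiency, \expost{} WBB, and \expost{} IR are compatible in four classes of trading networks. In these classes, the only obstacle is a single chain that cannot be run efficiently at posted prices. Among networks with a player common to all chains and capacities of at least two, this is so for all regular type spaces exactly when the network is series-parallel.

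We have not characterized the networks without a common player for which the test is always exact. Theorem~\ref{thm:sp} gives a necessary condition, and classes (B) and (C) give sufficient ones. It also remains open what should replace the test when players have partner-specific values in disconnected sets.

\end{document}
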